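# Decentralized Electric Vehicle Charging at a Rate Set by the Average Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gan, Topcu and Low showed that a price-based protocol drives a fleet of electric vehicles (EVs) to optimal valley-filling profiles, provided that delays are bounded and the step size is tuned to the bound. We give a protocol that needs neither a delay bound nor tuning. The fleet is fixed, each EV registers an initial profile, and later messages carry a time stamp and may be delayed, lost or reordered arbitrarily. Let $\bar d$ be the delay averaged over the EVs and over the first $k$ iterations. At iteration $k$, the total demand per EV is within $O(T^2b(\bar d+1)/k)$ of optimal in each of the $T$ slots, where $b$ is the largest charging rate. This bound is independent of the fleet size and the base demand. The mean squared error of the individual profiles and, for Lipschitz marginal costs, the normalized cost gap have the same order in $\bar d$ and $k$. For fixed $T$ and $1\le\bar d\le k/8$, no broadcast protocol improves this order uniformly over fleet sizes. The profiles converge whenever every EV keeps answering newer prices, and on a fixed instance they converge geometrically if the average delay is bounded.**

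***Index Terms*—Electric vehicle charging; asynchronous optimization; unbounded delays; convergence rate.**

## Notation

| Symbol | Meaning |
|---|---|
| $t$, $n$ | slot in $\{1,\dots,T\}$, EV in $\{1,\dots,N\}$ |
| $\operatorname{avg}$ | fleet average, $\frac1N\sum_{n=1}^N$ |
| $D$ | base demand profile |
| $r_n$, $r$ | charging profile of EV $n$, of the fleet |
| $\bar r_n$, $R_n$ | rate limit and required rate sum of EV $n$ |
| $b$ | largest rate limit, $\max_{n,t}\bar r_n(t)$ |
| $\mathcal F_n$, $\mathcal F$ | feasible set of EV $n$, of the fleet |
| $\rho$ | $\max_n\max_{x\in\mathcal F_n}\Vert x\Vert$ |
| $y(r)$ | total demand per EV, $D/N+\operatorname{avg}r_n$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_\infty$ | Euclidean norm, maximum norm |

## I. Introduction

A utility can flatten its demand profile by steering EV charging into the hours of low demand. In a decentralized protocol, the utility broadcasts a price profile and each EV answers with a charging profile. In a large fleet some EVs will answer very late, so it matters whether a few of them can hold back the rest.

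Following work on identical EVs [2], Gan, Topcu and Low [1] treated arbitrary fleets. Their main result [1, Theorem 5] is that an asynchronous gradient projection protocol, Algorithm A2, approaches the set of optimal profiles. It assumes a bound $d$ on all delays and update intervals, a $\beta$-Lipschitz marginal cost, and a step size below $1/(N\beta(3d+1))$. It gives no rate.

Related results fall into three groups. The first supplies rates for synchronous or boundedly delayed methods. Reference [3] gives a synchronous charging protocol with an $O(1/k)$ cost gap. Reference [4] gives geometric rates, depending on the number of agents, for synchronous projections onto base polytopes, a class that includes the EV feasible sets. Tseng [5] proves geometric convergence of gradient projection under bounded delays and an error bound. The step sizes of [6] need no advance knowledge of the delay bound, but are governed by the largest current delay.

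The second group allows unbounded delays. The approach of [7], [8] needs a contraction in a maximum norm, which is unavailable here because optimal profiles are not unique. The work closest to ours is the DAve-RPG method of Mishchenko, Iutzeler and Malick [9]. It has delay-independent step sizes for sums of smooth local functions, plus a common proximal term, that have a minimizer. Its progress is counted in epochs in which every agent responds, and an epoch can be of order $N$ times the average delay.

The third group obtains average-delay bounds for stochastic gradient methods [10], [11]. Under arbitrary delays, these bounds rely on all workers sampling the same objective. With different objectives, they need assumptions on the delay pattern or leave a residual error [11], [12]. In the charging problem, no EV can stand in for another.

This paper makes four contributions. First, we give a protocol whose current iterate has error $O((\bar d+1)/k)$ under every delay pattern, uniformly in $N$ (Theorem 1). To our knowledge, no earlier bound for this problem replaces the largest delay by the average over vehicles and time. Second, we show that the individual profiles converge to one identified optimum, and do so geometrically when the average delay is bounded (Corollary 1 and Theorem 2). Third, we prove that for fixed $T$ and $1\le\bar d\le k/8$ the order $\bar d/k$ is optimal among bounds uniform in $N$ (Theorem 3). Fourth, for the quadratic cost we obtain a bound with no explicit dependence on $T$, valid for arbitrary compact convex feasible sets (Theorem 4). These results concern a new protocol. Algorithm A2 itself fails under long delays for every fixed step size (section V-A).

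Several ingredients are borrowed. Responding to an accumulated price is dual averaging [13], and it selects a least-norm solution as the linearized Bregman method does [14]. Without delays, our protocol is gradient descent on a convex function that may be unbounded below, as studied in [15], [16]. Averaging the outdated points along with the responses comes from [9]. Adapting steps to time stamps appears in [6], and discarding stale messages in [10], [11]. We add a clock that holds the average age of the responses constant, and an analysis that combines the Hardy–Littlewood maximal theorem [17] with a monotonicity property of the price velocity.

Section II states the problem and the delay model, and section III collects properties of optimal profiles. Section IV presents the protocol and its convergence theorems. Section V studies two examples, one of which gives the lower bound. Section VI contains extensions.

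## II. Problem Formulation

We use the model of [1]. The feasible set of EV $n$ is

$$\mathcal F_n:=\Big\{r_n\in\mathbb R^T:\ 0\le r_n(t)\le\bar r_n(t)\ \text{for all }t,\ \ \sum_t r_n(t)=R_n\Big\}.\tag{1}$$

We assume that $T\ge2$, that each $R_n>0$, and that $\mathcal F:=\mathcal F_1\times\dots\times\mathcal F_N$ is non-empty. Given a strictly convex $U:\mathbb R\to\mathbb R$, a profile is *optimal* if it minimizes

$$L(r):=\sum_tU\Big(D(t)+\sum_nr_n(t)\Big)$$

over $\mathcal F$.

The utility issues one broadcast in each iteration $k=0,1,\dots$. Broadcast $0$ is fixed before the utility hears from any EV, and every EV answers it when it registers. Nothing is assumed about later messages.

*Definition 1:* Let $\kappa_n(k)$ be the largest index of a broadcast whose answer from EV $n$ has reached the utility by iteration $k$. A *schedule* is any family of nondecreasing sequences with $\kappa_n(k)\in\{0,\dots,k\}$. Its *average delay* is

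$$\bar d_k:=\frac1{k+1}\sum_{j=0}^k\operatorname{avg}\big(j-\kappa_n(j)\big).$$

The schedule is *totally asynchronous* if $\kappa_n(k)\to\infty$ for every $n$.

*Remark 1:* The delay $j-\kappa_n(j)$ includes both directions of communication and the time between updates. An idle utility is modeled by postponing arrivals. Under the assumptions of [1, Theorem 5], every delay is at most a constant multiple of $d$. If one EV has delay at most $d$ and the others have none, then $\bar d_k\le d/N$.

## III. Optimal Charging Profile

Let $y^*$ be the point of least norm in $y(\mathcal F)$. Put $\mathcal O:=\{r\in\mathcal F:y(r)=y^*\}$, and let $r^*$ be the unique minimizer of $\sum_n\|r_n\|^2$ over $\mathcal O$. By first-order optimality, $r_n^*$ minimizes $\langle y^*,\cdot\rangle$ over $\mathcal F_n$. Define

$$\Gamma(r):=\tfrac12\big(\|y(r)\|^2-\|y^*\|^2\big),\qquad \omega:=\max_n\max_{x\in\mathcal F_n}\langle y^*,x-r_n^*\rangle .$$

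Note that $\omega\le(\max_nR_n)\big(b+(\max_tD(t)-\min_tD(t))/N\big)$. Thus $\omega$ stays bounded when the base demand grows in proportion to the fleet.

*Property 1:* A point $x\in\mathcal F_n$ minimizes $\langle c,\cdot\rangle$ over $\mathcal F_n$ if and only if $c(t)\le c(t')$ whenever $x(t)>0$ and $x(t')<\bar r_n(t')$.

*Proof:* For necessity, move a little energy from $t$ to $t'$. For sufficiency, let $\mu:=\max\{c(t):x(t)>0\}$. Then $(c(t)-\mu)(x'(t)-x(t))\ge0$ for all $x'\in\mathcal F_n$ and all $t$. Sum over $t$. ■

The first claim below is [1, Theorem 2].

*Property 2:* For every strictly convex $U$, the set of optimal profiles is $\mathcal O$. If $U'$ is $\beta$-Lipschitz, then

$$L(r)-L(r^*)\le\beta N^2\,\Gamma(r),\qquad r\in\mathcal F.\tag{2}$$

*Proof:* Let $V:\mathbb R\to\mathbb R$ be convex, with right derivative $V'$. Since $V'$ is nondecreasing, Property 1 shows that $r_n^*$ minimizes $\langle V'(Ny^*),\cdot\rangle$ over $\mathcal F_n$. Hence $r^*$ minimizes $\sum_tV(Ny(r)(t))$. For $V=U$, strict convexity makes the optimal total demand unique, which proves the first claim. The choice $V(x)=\beta x^2/2-U(x)$ gives (2). ■

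The response of EV $n$ to a price profile $P$ will be

$$\pi_n(P):=\operatorname*{argmin}_{x\in\mathcal F_n}\ \langle P,x\rangle+\tfrac12\|x\|^2,\tag{3}$$

the projection of $-P$ onto $\mathcal F_n$. Equivalently, $x=\pi_n(P)$ if and only if $x$ minimizes $\langle P+x,\cdot\rangle$ over $\mathcal F_n$. Put $S_n(P):=P+\pi_n(P)$.

*Property 3:*

1) $S_n$ is nonexpansive in $\|\cdot\|$.
2) $\|\pi_n(\theta P)-\pi_n(P)\|\le(1-\theta)\rho$ for $\theta\in[0,1]$.
3) $S_n$ is nonexpansive in $\|\cdot\|_\infty$.
4) If $P(t)\ge P(t')+b$ whenever $c(t)>c(t')$, then $S_n(P+\theta c)=S_n(P)+\theta c$ for all $\theta\ge0$.

*Proof:* Write $x=\pi_n(P)$. Part 1 holds because the identity minus a projection is nonexpansive. For part 2, $x$ is also the projection of $x+\theta(-P-x)$, and this point is within $(1-\theta)\rho$ of $-\theta P$.

For part 3, we have $x(t)=\min\{\bar r_n(t),\max\{0,\mu(P)-P(t)\}\}$, where $\mu(P)$ is the least number for which these values sum to $R_n$. Therefore $|\mu(P)-\mu(P')|\le\|P-P'\|_\infty$. The claim follows because $S_n(P)(t)$ is the median of $P(t)$, $\mu(P)$ and $P(t)+\bar r_n(t)$.

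For part 4, let $x(t)>0$ and $x(t')<\bar r_n(t')$. Property 1 gives $P(t)-P(t')\le x(t')-x(t)<b$, so $c(t)\le c(t')$. Thus $x$ also minimizes $\langle c,\cdot\rangle$, and $\pi_n(P+\theta c)=x$. ■

*Property 4:* There is $Q\in\mathbb R^T$ with $\|Q\|_\infty\le(T-1)b/2$ such that $\pi_n(Q+\sigma y^*)=r_n^*$ for all $n$ and all $\sigma\ge0$.

*Proof:* The profile $r^*$ minimizes $\frac12\sum_n\|r_n\|^2$ over $\mathcal F$ subject to $\sum_nr_n=\sum_nr_n^*$. All constraints are linear, so the last one has a multiplier $Q$, and $\pi_n(Q)=r_n^*$ for all $n$. By Property 1, this says exactly that

$$Q(t)-Q(t')\le r_n^*(t')-r_n^*(t)\quad\text{whenever } r_n^*(t)>0,\ r_n^*(t')<\bar r_n(t').$$

Sort the entries of $Q$, and shrink to $b$ every gap between consecutive entries that exceeds $b$. A nonnegative difference $Q(t)-Q(t')$ does not increase. A negative one is unchanged or remains at most $-b$. Hence the inequalities persist, and adding a constant to $Q$ gives the norm bound. Adding $\sigma y^*$ does not change the responses, since $r_n^*$ minimizes $\langle y^*,\cdot\rangle$. ■

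## IV. Decentralized Algorithm

### A. The Protocol

The utility maintains a price profile $P^k$ and a scalar clock $\tau_k$. Throughout, $\alpha:=1/10$ and $\delta:=9/10$.

**Algorithm A3:**

1) Set $\tau_0:=0$, $P^0:=0$ and $k\leftarrow0$. Each EV $n$ registers the report $(0,0,\pi_n(0))$.
2) The utility broadcasts $(\tau_k,P^k)$.
3) Whenever EV $n$ is active, it takes the pair $(\sigma,P)$ with the largest $\sigma$ that it has received, and reports $(\sigma,P,\pi_n(P))$. We call $\sigma$ the *stamp* of the report.
4) For each $n$, the utility stores the newest report received if its stamp $\tau_{\kappa_n(k)}$ is at least $\tau_k/2$. Otherwise it keeps the report stored before. Denote the stored report by $(\sigma_n^k,P_n^k,r_n^k)$.
5) The utility computes
$$\tau_{k+1}:=\alpha+\operatorname{avg}\sigma_n^k,\qquad\Delta_k:=\tau_{k+1}-\tau_k,\tag{4}$$
$$Z^k:=\frac DN+\operatorname{avg}\big(P_n^k+r_n^k\big),\qquad P^{k+1}:=\frac{\delta P^k+\Delta_kZ^k}{\delta+\Delta_k}.\tag{5}$$
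It sets $k\leftarrow k+1$ and returns to step 2.

The iterate is $r^k:=(r_1^k,\dots,r_N^k)\in\mathcal F$, and we write $y^k:=y(r^k)$.

*Remark 2:* As in [1], each EV computes one projection onto its own feasible set, and each message has $O(T)$ entries. No participant needs $U$, $\beta$ or a delay bound.

Without delays, (5) reduces to $P^{k+1}=P^k+\alpha y^k$, so the price accumulates demand. Relative to this growing price, the quadratic term in (3) fades. With delays, (4) advances the clock until the average age of the stored reports is exactly $\alpha$:

$$\operatorname{avg}(\tau_{k+1}-\sigma_n^k)=\alpha.\tag{6}$$

*Lemma 1:* The sequences $\tau_k$ and $\sigma_n^k$ are nondecreasing, $\sigma_n^k\le\tau_k$, and $0\le\Delta_k\le\alpha$. Moreover,

$$\tau_{k+1}\ge\frac{k+1}{40(2\bar d_k+1)}.\tag{7}$$

If the schedule is totally asynchronous, then $\tau_k\to\infty$.

*Proof:* The first claims follow by induction from $\sigma_n^{k-1}\le\sigma_n^k\le\tau_{\kappa_n(k)}\le\tau_k$. In both cases of step 4 we have $\sigma_n^k\ge2\tau_{\kappa_n(k)}-\tau_k$. Together with (4) and $\tau_k\le\tau_{k+1}$, this gives

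$$\tau_{k+1}\ge\alpha/2+\operatorname{avg}\tau_{\kappa_n(k)}.$$

If every $\kappa_n(k)\to\infty$, this rules out a finite limit of $\tau_k$.

Fix $k$ and put $d:=2\bar d_k$. Call $j\le k$ good if $\operatorname{avg}(j-\kappa_n(j))\le d$. At least $(k+1)/2$ indices are good. Let $\nu(j)$ count the good indices below $j$, and let $c:=\alpha/(2(d+1))$. We show by induction that $\tau_j\ge c\nu(j)$. If $j$ is not good, the step follows from $\tau_{j+1}\ge\tau_j$. If $j$ is good, then $\nu(i)\ge\nu(j)-(j-i)$ for $i\le j$ yields

$$\tau_{j+1}\ge\alpha/2+c(\nu(j)-d)=c(\nu(j)+1).$$

The case $j=k+1$ of the claim gives (7). ■

### B. The Price Path

We study the price as a function of the clock. Put $v^k:=(Z^k-P^k)/(\delta+\Delta_k)$, so that

$$P^{k+1}=P^k+\Delta_kv^k,\qquad Z^k-P^{k+1}=\delta v^k.\tag{8}$$

Let $P_\sigma$ be the piecewise linear path with $P_{\tau_k}=P^k$. Its velocity on $[\tau_k,\tau_{k+1})$ is $v_\sigma=v^k$, and $P_n^k=P_{\sigma_n^k}$. Define

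$$w^k:=v^k-y^*,\qquad w_\sigma:=v_\sigma-y^*,\qquad u_\sigma:=P_\sigma-\sigma y^*=\int_0^\sigma w,$$

$$m_n(s,\sigma):=S_n(P_\sigma)-S_n(P_s)-(\sigma-s)y^* .$$

For $\sigma\in[\tau_k,\tau_{k+1})$, put $m_\sigma:=\operatorname{avg}m_n(\sigma_n^k,\sigma)$. Finally, define the potential

$$G(P):=\operatorname{avg}\max_{x\in\mathcal F_n}\Big(\langle P,r_n^*-x\rangle+\tfrac12\|r_n^*\|^2-\tfrac12\|x\|^2\Big).$$

It is nonnegative, convex and continuously differentiable, with $\nabla G(P)=\operatorname{avg}(r_n^*-\pi_n(P))$.

*Lemma 2:* The demand and the velocity satisfy

$$y^k=\delta v^k+\operatorname{avg}\int_{\sigma_n^k}^{\tau_{k+1}}v,\tag{9}$$

$$(\delta+\Delta_k)v^k=\delta v^{k-1}+\operatorname{avg}\big[S_n(P_{\sigma_n^k})-S_n(P_{\sigma_n^{k-1}})\big],\tag{10}$$

where in (10) $k\ge1$ and $\Delta_k=\operatorname{avg}(\sigma_n^k-\sigma_n^{k-1})$. For $\sigma\in[\tau_k,\tau_{k+1}]$ and $a:=\operatorname{avg}(\sigma-\sigma_n^k)\in[0,\alpha]$,

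$$-\nabla G(P_\sigma)=(1-a)w^k+\operatorname{avg}m_n(\sigma_n^k,\sigma).\tag{11}$$

Between breakpoints,

$$\frac{d}{d\sigma}G(P_\sigma)\le-\delta\|w_\sigma\|^2+\|w_\sigma\|\,\|m_\sigma\|.\tag{12}$$

For $0\le s\le\sigma$ with $\sigma>0$,

$$\|m_n(s,\sigma)\|\le\int_s^\sigma\|w\|+\frac{\sigma-s}{\sigma}\big(2\|u_\sigma\|+\rho\big).\tag{13}$$

*Proof:* Since $Z^k=y^k+\operatorname{avg}P_n^k$, (8) gives (9). Writing $Z^k-P^k=(Z^{k-1}-P^k)+(Z^k-Z^{k-1})$ gives (10). Next,

$$y^*-\nabla G(P_\sigma)=Z^k-P_\sigma+\operatorname{avg}\big[S_n(P_\sigma)-S_n(P_{\sigma_n^k})\big],$$

and $Z^k-P_\sigma=(\delta+\tau_{k+1}-\sigma)v^k=(1-a)v^k$. This proves (11). Because $r_n^*$ minimizes $\langle y^*,\cdot\rangle$, we have $\langle\nabla G,y^*\rangle\le0$. Hence $\langle\nabla G,v\rangle\le\langle\nabla G,w\rangle$, and (12) follows from (11).

For (13), put $\theta:=s/\sigma$ and write

$$m_n(s,\sigma)=\big[S_n(\theta P_\sigma)-S_n(P_s)\big]+(1-\theta)u_\sigma+\big[\pi_n(P_\sigma)-\pi_n(\theta P_\sigma)\big].$$

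By Property 3.1, the first bracket has norm at most $\|\theta u_\sigma-u_s\|\le\int_s^\sigma\|w\|+(1-\theta)\|u_\sigma\|$. By Property 3.2, the last has norm at most $(1-\theta)\rho$. ■

By (6) and (9), the demand $y^k$ is a weighted mean of present and past velocities. The next lemma, a form of Riesz's rising sun lemma, finds an iteration at which all such means are close to $y^*$.

*Lemma 3:* Let $0\le s<\tau=\tau_{k+1}$, and let $\lambda>0$ satisfy $\lambda^2\ge\frac2{\tau-s}\int_s^\tau\|w\|^2$. Then there is $j\le k$ with $\tau_{j+1}\ge(s+\tau)/2$, $\|w^j\|\le\lambda$, and

$$\int_\sigma^{\tau_{j+1}}\|w\|^p\le\lambda^p(\tau_{j+1}-\sigma),\qquad \sigma\in[s,\tau_{j+1}],\quad p=1,2.$$

*Proof:* The function $\Phi(\sigma):=\int_s^\sigma(\|w\|^2-\lambda^2)$ satisfies $\Phi(\tau)\le-\lambda^2(\tau-s)/2$ and $\Phi(\sigma)\ge-\lambda^2(\sigma-s)$. So its smallest minimizer on $[s,\tau]$ is at least $(s+\tau)/2$. As $\Phi$ is piecewise linear, this minimizer is $\tau_{j+1}$ for some $j\le k$ with $\Delta_j>0$. Minimality gives the case $p=2$, and the Cauchy–Schwarz inequality gives $p=1$. Letting $\sigma\uparrow\tau_{j+1}$ gives $\|w^j\|\le\lambda$. ■

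Put $\xi_\sigma:=P_\sigma-Q-\sigma y^*$ and $K:=T^{3/2}b/2$. Note that $\rho\le\sqrt T\,b\le K$.

*Lemma 4:* Along the whole path, $\|\xi_\sigma\|_\infty\le(T-1)b/2$. Consequently, $\|u_\sigma\|_\infty$ and $\|m_n(s,\sigma)\|_\infty$ are at most $(T-1)b$. In the Euclidean norm, $\|\xi_\sigma\|\le K$, and $\|u_\sigma\|$ and $\|m_n(s,\sigma)\|$ are at most $2K$.

*Proof:* By Property 4 and (4),

$$\zeta^k:=Z^k-Q-(\tau_{k+1}+\delta)y^*=\operatorname{avg}\big[S_n(P_{\sigma_n^k})-S_n(Q+\sigma_n^ky^*)\big].$$

Property 3.3 gives $\|\zeta^k\|_\infty\le\max_{j\le k}\|\xi_{\tau_j}\|_\infty$. By (5), $\xi_{\tau_{k+1}}=(\delta\xi_{\tau_k}+\Delta_k\zeta^k)/(\delta+\Delta_k)$. Induction from $\xi_0=-Q$ and linear interpolation prove the first claim. The others follow from $u_\sigma=\xi_\sigma+Q$ and

$$m_n(s,\sigma)=\big[S_n(P_\sigma)-S_n(Q+\sigma y^*)\big]-\big[S_n(P_s)-S_n(Q+sy^*)\big].\qquad■$$

For $f\ge0$ on $[0,\tau]$, let $\mathcal Mf(\sigma):=\sup_{0\le s<\sigma}\frac1{\sigma-s}\int_s^\sigma f$. The one-sided Hardy–Littlewood maximal theorem [17] states that

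$$\int_0^\tau(\mathcal Mf)^2\le4\int_0^\tau f^2.\tag{14}$$

It is useful here because (6) gives $\operatorname{avg}\int_{\sigma_n^k}^\sigma f\le\alpha\,\mathcal Mf(\sigma)$ for $\sigma\in[\tau_k,\tau_{k+1})$, however unequal the ages are.

*Lemma 5:* For $\tau=\tau_{k+1}$, we have $\int_0^\tau\sigma^2\|w_\sigma\|^2\,d\sigma\le49K^2\tau$.

*Proof:* Put $f(\sigma):=\sigma\|w_\sigma\|$ and $h(\sigma):=\sigma\|m_\sigma\|$. For $0\le s\le\sigma$,

$$\sigma\|m_n(s,\sigma)\|\le(\sigma-s)\big(2\mathcal Mf(\sigma)+5K\big).$$

For $s\ge\sigma/2$, this follows from (13) and Lemma 4. For $s<\sigma/2$, it follows from $\|m_n\|\le2K$. Averaging over $n$ gives $h\le\alpha(2\mathcal Mf+5K)$. Let $A$ and $H$ be the root mean squares of $f$ and $h$ on $[0,\tau]$. By (14), $H\le0.4A+0.5K$.

Property 4 gives $G(Q+\sigma y^*)=0$. By convexity and (11),

$$G(P_\sigma)\le K\|\nabla G(P_\sigma)\|\le K\big(\|w_\sigma\|+\|m_\sigma\|\big).\tag{15}$$

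Integrate the derivative of $\sigma^2G(P_\sigma)$, using (12) and (15):

$$0\le\tau^2G(P_\tau)\le\int_0^\tau\big(2K(f+h)-\delta f^2+fh\big).$$

Hence $0.9A^2\le2K(A+H)+AH$, and so $0.5A^2\le3.3KA+K^2$. This forces $A\le7K$. ■

### C. Convergence

*Theorem 1:* Consider any schedule and any $k\ge0$. Put $\tau:=\tau_{k+1}$, so that $1/\tau\le40(2\bar d_k+1)/(k+1)$. Then Algorithm A3 satisfies

$$\|y^k-y^*\|_\infty\le\frac{20T^2b}{\tau},\tag{16}$$

$$\operatorname{avg}\|r_n^k-r_n^*\|^2\le\frac{20T^4b^2}{\tau},\tag{17}$$

$$\Gamma(r^k)\le\frac{220T^5b^2}{\tau^2}+\omega\phi_k.\tag{18}$$

Here $\phi_k$ is the fraction of EVs with $\sigma_n^k<\tau/2$, and $\phi_k\le1/(5\tau)$.

*Proof:* Put $s:=\tau/3$. We construct a quantity that bounds the error, show that it is small at one iteration, and show that it does not increase afterwards.

*Step 1: grouping the slots.* Sort the slots by $y^*$, and cut the list wherever consecutive values differ by at least $6Tb/\tau$. On each resulting group, let $\hat y$ equal the midpoint of the range of $y^*$. Then

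$$\|\hat y-y^*\|_\infty\le\eta:=3T^2b/\tau .$$

If $\sigma\ge s$ and $\hat y(t)>\hat y(t')$, Lemma 4 gives $P_\sigma(t)-P_\sigma(t')\ge2Tb-2(T-1)b\ge b$. So Property 3.4 applies to $P_\sigma$ with $c=\hat y$.

Define $\psi(\sigma):=\int_s^\sigma\|v-\hat y\|_\infty$ for $\sigma\ge s$, and $\psi(\sigma):=-2T^2b$ for $\sigma<s$. We claim that, whenever $\sigma'\le\sigma$ and $\sigma\ge s$,

$$\begin{aligned}\|P_\sigma-P_{\sigma'}-(\sigma-\sigma')\hat y\|_\infty&\le\psi(\sigma)-\psi(\sigma'),\\ \|S_n(P_\sigma)-S_n(P_{\sigma'})-(\sigma-\sigma')\hat y\|_\infty&\le\psi(\sigma)-\psi(\sigma').\end{aligned}\tag{19}$$

If $\sigma'\ge s$, the first line is immediate. The second then follows from Property 3.3, because $S_n(P_{\sigma'})+(\sigma-\sigma')\hat y=S_n(P_{\sigma'}+(\sigma-\sigma')\hat y)$. If $\sigma'<s$, split each difference at $s$. By Lemma 4, the part from $\sigma'$ to $s$ has norm at most $Tb+s\eta\le2T^2b$. This proves (19).

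*Step 2: a good iteration.* Define

$$V_i:=\delta\|v^i-\hat y\|_\infty+\operatorname{avg}\big[\psi(\tau_{i+1})-\psi(\sigma_n^i)\big].$$

Lemma 5 gives $\int_s^\tau\|w\|^2\le441K^2/\tau$. So Lemma 3 applies with $\lambda:=37K/\tau\le13.1\,T^2b/\tau$, and provides $j\le k$ with $\tau_{j+1}\ge2\tau/3$. By (6), the fraction of EVs with $\sigma_n^j<s$ is at most $3\alpha/\tau$. Therefore

$$V_j\le(\delta+\alpha)(\lambda+\eta)+\frac{3\alpha}\tau\cdot2T^2b\le\frac{17T^2b}\tau .$$

*Step 3: monotonicity.* Let $j<i\le k$. If $\sigma_n^i\ne\sigma_n^{i-1}$, then step 4 of the algorithm guarantees $\sigma_n^i\ge\tau_i/2\ge s$. Subtract $(\delta+\Delta_i)\hat y$ from (10) and apply the second line of (19):

$$(\delta+\Delta_i)\|v^i-\hat y\|_\infty\le\delta\|v^{i-1}-\hat y\|_\infty+\operatorname{avg}\big[\psi(\sigma_n^i)-\psi(\sigma_n^{i-1})\big].$$

Since $\Delta_i\|v^i-\hat y\|_\infty=\psi(\tau_{i+1})-\psi(\tau_i)$, this says that $V_i\le V_{i-1}$. Hence $V_k\le17T^2b/\tau$. By (9) and the first line of (19), $\|y^k-\hat y\|_\infty\le V_k$. Adding $\eta$ proves (16). The same line gives

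$$\operatorname{avg}\|\xi_\tau-\xi_{\sigma_n^k}\|_\infty\le V_k+\alpha\eta\le20T^2b/\tau.\tag{20}$$

*Step 4: profiles and cost.* Put $q_n:=r_n^k-r_n^*$. Optimality in (3) gives $\langle P_{\sigma_n^k}+r_n^k,q_n\rangle\le0\le\langle Q+r_n^*,q_n\rangle$. Subtracting and averaging,

$$\begin{aligned}\operatorname{avg}\big[\sigma_n^k\langle y^*,q_n\rangle+\|q_n\|^2\big]&\le-\langle\xi_\tau,y^k-y^*\rangle+\operatorname{avg}\langle\xi_\tau-\xi_{\sigma_n^k},q_n\rangle\\&\le\tfrac12T^2b\,\|y^k-y^*\|_\infty+Tb\operatorname{avg}\|\xi_\tau-\xi_{\sigma_n^k}\|_\infty .\end{aligned}\tag{21}$$

By (16) and (20), the right side is at most $20T^4b^2/\tau$. Since $0\le\langle y^*,q_n\rangle\le\omega$, this proves (17). It also gives $\langle y^*,y^k-y^*\rangle\le40T^4b^2/\tau^2+\omega\phi_k$. Adding $\frac12\|y^k-y^*\|^2\le200T^5b^2/\tau^2$ proves (18). The bound on $\phi_k$ follows from (6). ■

Since $\tau\ge\alpha$, all three bounds are of order $(\bar d_k+1)/(k+1)$. By (2), the last one applies simultaneously to every $U$ with Lipschitz derivative. Without delays, $\phi_k=0$ for $k\ge1$, and the cost gap is $O(1/k^2)$. The constants and the powers of $T$ have not been optimized.

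*Corollary 1:* Under every totally asynchronous schedule, $r^k\to r^*$, and this limit is optimal for every strictly convex $U$.

This follows from (17), Lemma 1 and Property 2. In particular, the aggregate profile converges, consecutive profiles become equal in the limit, and the marginal cost $U'(Ny^k)$ converges when $U$ is differentiable. These are the conclusions of [1, Theorem 5], obtained without a delay bound or a Lipschitz constant.

*Remark 3:* An EV may hold a newer profile than the stored one. Consider the continuation of the schedule in which all held profiles arrive at iteration $k+1$. All but a fraction at most $\phi_k$ of them are then stored. So (16) also holds for the held profiles, with $20T^2$ replaced by $20T^2+1$.

*Theorem 2:* For each instance there are $C,c>0$ such that, under every schedule and for all $k$,

$$\|r^k-r^*\|\le C\exp\Big(-c\,\frac{k+1}{\bar d_k+1}\Big).$$

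*Proof:* See the appendix. ■

Unlike the constants in Theorem 1, $C$ and $c$ may depend on $N$.

## V. Case Studies

We examine two families of instances analytically. In both, $T=2$, $R_n=1$ and $U(x)=x^2/2$.

### A. A Slow Utility

Let $D=(N/2,0)$ and $\bar r_n=(1,1)$. Run Algorithm A2 of [1] with any step size $\gamma>0$. Let every EV update in each iteration, and let the utility refresh its price $p$ once every $\lceil4/(\gamma N)\rceil$ iterations.

The common difference $x=r_n(1)-r_n(2)$ moves by $-\gamma(p(1)-p(2))$ in each iteration and is clipped to $[-1,1]$. The price difference is initially $N/2$, and each refresh sets it to $N(x+1/2)$. Hence $x$ equals $-1$ and $1$ at alternate refreshes, while its optimal value is $-1/2$. So no fixed step size makes Algorithm A2 converge under all bounded delays. Algorithm A3 converges here by Corollary 1.

### B. A Silent Minority

By a *broadcast protocol* we mean any rule that produces $r_n^k\in\mathcal F_n$ from the following information: the specification of EV $n$, the broadcasts $0,\dots,\kappa_n(k)$, the data $D$ and $N$, the schedule, and random bits. Messages and computations are unrestricted.

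*Theorem 3:* Let $k\ge1$ and let $d\in(0,k/8]$ be rational. There are a fleet size $N$ and a totally asynchronous schedule with $\bar d_k=d$ such that every broadcast protocol, on some instance with $T=2$, $D=0$, $b=\rho=1$ and $\omega\le1$, has

$$\mathbb E\|y^k-y^*\|_\infty\ge\frac dk,\qquad\mathbb E\operatorname{avg}\|r_n^k-r_n^*\|^2\ge\frac dk,\qquad\mathbb E\,\Gamma(r^k)\ge\frac d{2k}.$$

*Proof:* Choose positive integers $M$ and $N$ with $M/N=2d/k\le1/4$. Let $\kappa_n(j)=0$ if $n\le M$ and $j\le k$, and let $\kappa_n(j)=j$ otherwise. Then $\bar d_k=Mk/(2N)=d$.

The first $M$ EVs have $\bar r_n=(1,1)$. The others all have $\bar r_n=(1,0)$ in one instance, and $\bar r_n=(0,1)$ in a second. Call the slot that they use *busy*. In the unique optimal profile, the first $M$ EVs avoid the busy slot.

Let $X$ be the total rate that these $M$ EVs place in the busy slot at iteration $k$. Their information is the same in both instances, so $\mathbb EX\ge M/2$ in one of them. In that instance,

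$$\|y^k-y^*\|_\infty=\frac XN,\qquad\operatorname{avg}\|r_n^k-r_n^*\|^2\ge\frac{2X^2}{NM},\qquad\Gamma(r^k)=\frac{X(N-2M)+X^2}{N^2}\ge\frac X{2N}.$$

Take expectations. ■

Adding unusable slots extends the example to every $T\ge2$. Thus, for fixed $T$ and $1\le\bar d_k\le k/8$, all three bounds of Theorem 1 have the best order that is possible uniformly in $N$.

## VI. Extensions

### A. Tracking a Given Profile

No argument above uses the sign of $D$. Subtracting a target profile from $D$ therefore extends all the upper bounds to the tracking objective of [1].

### B. General Feasible Sets

Limits on the state of charge, ramping limits or discharging lead to feasible sets other than (1). The definitions of $y^*$, $r^*$, $\Gamma$, $\omega$, $\rho$ and Algorithm A3 still make sense for such sets, and the quadratic cost obeys the following bound.

*Theorem 4:* Let the $\mathcal F_n$ be arbitrary non-empty compact convex sets. Under every schedule and for all $k$,

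$$\Gamma(r^k)\le\frac{20\rho^2+\omega/5}{\tau_{k+1}}\le(800\rho^2+8\omega)\,\frac{2\bar d_k+1}{k+1}.$$

*Proof:* See the appendix. ■

For the sets (1), $\rho^2\le b\max_nR_n$. With (2), Theorem 4 then bounds the cost gap with no explicit dependence on $T$.

## VII. Conclusions

Decentralized valley filling needs no bound on the delays. With an accumulated price and a clock that fixes the average age of the reports, the errors in demand, cost and mean squared individual profiles are all $O((\bar d+1)/k)$, uniformly in the fleet size. For a fixed horizon and $1\le\bar d\le k/8$, no broadcast protocol improves this order. The best dependence on $T$, and the case in which EVs join during the negotiation, are left open.

## Appendix

*Proof of Theorem 2:* All constants below depend only on the instance. Let $\sigma_0$ be $2Tb$ divided by the smallest positive difference between entries of $y^*$, with $\sigma_0:=0$ if $y^*$ is constant. By Lemma 4, Property 3.4 applies to $P_s$ with $c=y^*$ for all $s\ge\sigma_0$. Property 3.1 then gives

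$$\|m_n(s,\sigma)\|\le\int_s^\sigma\|w\|,\qquad\sigma_0\le s\le\sigma.\tag{22}$$

Put $\Lambda:=N\alpha$. By (6), every stamp satisfies $\sigma_n^k\ge\tau_{k+1}-\Lambda$. Define

$$W_k:=\delta\|w^k\|+\operatorname{avg}\int_{\sigma_n^k}^{\tau_{k+1}}\|w\|.$$

Induction in (10), starting from $v^0=y^0$, gives $\|v^k\|\le\|y^0\|$. So $W_k\le\|y^0\|+\|y^*\|$ for all $k$. Once $\tau_{k+1}\ge\sigma_0+\Lambda$, the sequence $W_k$ is nonincreasing. This follows from (10) and (22), exactly as in Step 3 of Theorem 1.

The map $\nabla G$ is piecewise affine with finitely many polyhedral pieces, and it vanishes at $Q$. Robinson's theorem [18] states that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to the inverse of $\nabla G$, it gives $\epsilon,C'>0$ such that

$$\operatorname{dist}\big(P,\{\nabla G=0\}\big)\le C'\|\nabla G(P)\|\quad\text{whenever }\|\nabla G(P)\|\le\epsilon .$$

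Since $G$ is convex with minimum $0$, we get $G\le C'\|\nabla G\|^2$ at such points. At the other points of the path, the first inequality of (15) gives $G\le(K/\epsilon)\|\nabla G\|^2$. Thus $G(P_\sigma)\le C_0\|\nabla G(P_\sigma)\|^2$ along the whole path.

Fix $j$ with $s:=\tau_{j+1}\ge\sigma_0+\Lambda$, and $k$ with $\tau:=\tau_{k+1}\ge s+2\Lambda$. By (11) and (22), $G(P_s)\le C_0W_j^2$. For $\sigma\in[s,\tau)$, splitting the integrals in (22) at $s$ gives

$$\|m_\sigma\|\le\alpha\,\mathcal M\big(\|w\|\mathbf 1_{[s,\tau]}\big)(\sigma)+W_j\mathbf 1_{[s,s+\Lambda]}(\sigma).$$

Put $Y:=\int_s^\tau\|w\|^2$. Integrating (12) and using (14),

$$(\delta-2\alpha)Y\le C_0W_j^2+W_j\sqrt{\Lambda Y}.$$

Hence $Y\le C_1W_j^2$ for some $C_1>0$.

If $W_j=0$, then $W_k=0$. Otherwise, apply Lemma 3 with $\lambda^2:=2C_1W_j^2/(\tau-s)$. It gives $i\in(j,k]$ with $\tau_{i+1}\ge s+\Lambda$. All stamps at iteration $i$ are then at least $s$, so $W_k\le W_i\le\lambda$. Thus $W_k\le W_j/2$ as soon as $\tau-s\ge\max\{2\Lambda,8C_1\}$.

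The clock advances by at most $\alpha$ per iteration, so $W_k\le C_2e^{-c_2\tau_{k+1}}$ for some $C_2,c_2>0$. By (9) and (21), $\operatorname{avg}\|r_n^k-r_n^*\|^2\le T^2b\,W_k$. Now apply (7). ■

*Proof of Theorem 4:* Properties 3.1 and 3.2 and Lemmas 1–3 use only compactness and convexity of the $\mathcal F_n$. We may assume $\rho>0$. Put $\tau:=\tau_{k+1}$ and $Y:=\int_0^\tau\|w\|^2$.

Since $\|u_\sigma\|\le\sigma\,\mathcal M\|w\|(\sigma)$, averaging (13) gives

$$\|m_\sigma\|\le3\alpha\,\mathcal M\|w\|(\sigma)+\rho\min\{1,\alpha/\sigma\}.$$

Integrate (12), using (14), $G\ge0$ and $G(0)\le\rho^2/2$:

$$\delta Y\le\rho^2/2+6\alpha Y+\rho\sqrt{2\alpha Y}.$$

With $\alpha=1/10$, this yields $Y\le5\rho^2$.

Define

$$E_i:=\delta\|v^i\|^2+\operatorname{avg}\int_{\sigma_n^i}^{\tau_{i+1}}\|v\|^2-\|y^*\|^2 .$$

By (10), Property 3.1 and the Cauchy–Schwarz inequality,

$$(\delta+\Delta_i)\|v^i\|^2\le\delta\|v^{i-1}\|^2+\operatorname{avg}\int_{\sigma_n^{i-1}}^{\sigma_n^i}\|v\|^2,$$

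which says that $E_i\le E_{i-1}$. The weights in (9) sum to one, so

$$2\Gamma(r^i)\le E_i=\delta\|w^i\|^2+\operatorname{avg}\int_{\sigma_n^i}^{\tau_{i+1}}\|w\|^2+2\langle y^*,y^i-y^*\rangle.\tag{23}$$

Apply Lemma 3 with $s=0$ and $\lambda^2:=10\rho^2/\tau$, and note that $\lambda\le10\rho$ because $\tau\ge\alpha$. We obtain $j\le k$ with $\tau':=\tau_{j+1}\ge\tau/2$. At $i=j$, the first two terms on the right of (23) total at most $\lambda^2$. Also,

$$\|y^j-y^*\|\le\lambda,\qquad\|u_{\tau'}\|\le\lambda\tau',\qquad\|u_{\tau'}-u_{\sigma_n^j}\|\le\lambda(\tau'-\sigma_n^j).$$

Put $q_n:=r_n^j-r_n^*$. Optimality in (3) gives $\langle P_{\sigma_n^j},q_n\rangle\le\langle r_n^j,r_n^*-r_n^j\rangle\le\rho^2/4$. Since $\sigma y^*=P_\sigma-u_\sigma$,

$$\tau'\langle y^*,q_n\rangle\le(\tau'-\sigma_n^j)(\omega+2\rho\lambda)+\rho^2/4-\langle u_{\tau'},q_n\rangle .$$

Average over $n$, use (6), and divide by $\tau'$:

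$$\langle y^*,y^j-y^*\rangle\le\frac2\tau\Big(\alpha\omega+2\rho^2+\frac{\rho^2}4\Big)+\lambda^2=\frac{14.5\rho^2+\omega/5}\tau .$$

Therefore $\Gamma(r^k)\le E_k/2\le E_j/2\le(19.5\rho^2+\omega/5)/\tau$. The second inequality of the theorem follows from (7). ■
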